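# Anytime-Valid Inference for Count Data Without Proportional Intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Event counts are often compared across the arms of an experiment with the Dirichlet-multinomial confidence sequence of Lindon and Malek. Its guarantee requires the intensities of the arms to be proportional, an assumption broken by fading effects, traffic ramps and adaptive allocation. We ask what the unmodified sequence covers when the assumption is dropped. It covers the shares of cumulative intensity, at all times simultaneously, with an error whose worst case we determine. With $d$ arms and nominal level $u\to0$, the worst case over inhomogeneous Poisson processes is $(d-1+o(1))\,u\log\log(1/u)$. When intensities may depend on the past, it has exact order $u\log^{\gamma}(1/u)$ with $\gamma=d-2+2/(2d-1)$, which is $2/3$ for two arms. If every share stays bounded away from zero, the two orders become $u$ and $u\sqrt{\log(1/u)}$. In every case the nominal level is restored by waiting for $O(\log^{d/(d-1)}(1/u))$ events before monitoring.

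## 1 Introduction

Many experiments record only the times of events, such as signups or errors, and the arm that produced each one. Lindon and Malek (2022) observed that if arm $i$ is a Poisson process with intensity $\rho_ie^{\delta_i}\lambda(t)$, then the arm labels are i.i.d., whatever the function $\lambda$. A multinomial confidence sequence for the labels therefore gives anytime-valid inference on every contrast of $\delta$.

This removes time variation only when it is common to all arms. Otherwise the labels are not i.i.d., the martingale behind the guarantee is lost, and the parameter being estimated no longer exists. The experimenter will usually be unaware of this and will go on reading the same intervals. It is natural to ask whether they still mean anything.

We show that they do. Let $\Lambda_i(t)$ be the cumulative intensity of arm $i$, and call $\theta_i(t)=\Lambda_i(t)/\sum_j\Lambda_j(t)$ its *share*. Write $L=\log(1/u)$. The table gives the worst-case probability that the level-$u$ sequence ever excludes the current share vector.

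| Intensities | Shares bounded below | Shares unrestricted |
|---|---|---|
| Deterministic | $\Theta(u)$ | $(d-1+o(1))\,u\log L$ |
| History-dependent | $\Theta(u\sqrt L)$ | $\Theta\big(uL^{\,d-2+2/(2d-1)}\big)$ |

Nominal coverage can thus fail, even for Poisson processes, but only by a factor that does not depend on the length of the experiment. The closest earlier work, by Lindon and Kallus (2024), handles non-proportional intensities with a different procedure, whose intervals for a two-arm ratio are asymptotically wider by a factor $\sqrt2$. Related work and all proofs are in the appendix.

### 1.1 Motivating Applications

#### 1.1.1 Conversion Experiments with Fading Effects

Visitors arrive as a Poisson process with rate $\nu(t)$, join arm $i$ with probability $\rho_i$, and convert with probability $p_i(t)$. A novelty effect makes $p_2(t)/p_1(t)$ vary. The quantity $\Lambda_i(t)/\rho_i=\int_0^t\nu p_i$ is the expected number of conversions had everyone been sent to arm $i$. The shares determine all ratios of these quantities, which are the cumulative lifts.

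#### 1.1.2 Canary Tests with Scheduled Ramps

A release may be given 1% of traffic, then 5%, then 50%. Suppose version $i$ produces errors at rate $e^{\delta_i}$ per device-hour and has accumulated $\rho_i(t)$ device-hours. Then $\theta_i(t)\propto\rho_i(t)e^{\delta_i}$. The obvious adjustment is to use the current exposures in place of fixed assignment probabilities. Our results give the worst-case Type I error of that adjustment.

#### 1.1.3 Adaptive Allocation

Exposure may instead be steered by the counts observed so far, a direction suggested in the conclusion of Lindon and Malek (2022). Intensities then depend on the past. The same happens when errors trigger retries that produce further errors.

## 2 The Multinomial Confidence Sequence with a Moving Target

Fix $d\ge2$. For counts $s\in\mathbb N_0^d$ we always write $n=|s|=\sum_is_i$, and we write $\theta^s=\prod_i\theta_i^{s_i}$. The Bayes factor of a Dirichlet$(\alpha)$ alternative against the point $\theta$ is

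$$O(s,\theta)=\frac{\mathrm{Beta}(\alpha+s)}{\mathrm{Beta}(\alpha)\,\theta^s}.$$

We use the uniform prior $\alpha=(1,\dots,1)$ until Corollary 4.4.

Let $N(t)=(N_1(t),\dots,N_d(t))$ be a nonexplosive counting process without simultaneous jumps. Suppose it has predictable intensities $\lambda_i$, with $\Lambda_i(t)=\int_0^t\lambda_i<\infty$. The confidence set at time $t$ is

$$\mathcal C_t(u)=\{\theta:O(N(t),\theta)<1/u\}.$$

A *miss* occurs at time $t$ if $|\Lambda(t)|>0$ and $\theta(t)=\Lambda(t)/|\Lambda(t)|\notin\mathcal C_t(u)$. For fixed $\kappa\in(0,1/d)$, the process is *$\kappa$-balanced* if $\theta_i(t)\ge\kappa$ for all $i$ whenever $|\Lambda(t)|>0$.

To see why the usual proof fails, consider the nonnegative supermartingales

$$M_t(r)=\prod_ir_i^{N_i(t)}e^{-(r_i-1)\Lambda_i(t)},\qquad r\in[0,\infty)^d. \tag{1}$$

When all shares are positive, $O(N(t),\theta(t))$ is the average of $M_t(q_1/\theta_1(t),\dots,q_d/\theta_d(t))$ over $q$ drawn from the prior. It is therefore a mixture over the hyperplane $\{r:r\cdot\theta(t)=1\}$. Under proportionality this hyperplane is fixed, and Ville's inequality applies. In general it moves.

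## 3 Non-Proportional Poisson Counting Processes

Suppose the intensities are deterministic, so that the arms are independent inhomogeneous Poisson processes. At any fixed time the counts, given their total, are multinomial with parameter $\theta(t)$. A miss at that time therefore has probability at most $u$. Let $R^{\rm P}(u)$ be the supremum, over all such processes, of the probability of *ever* missing. Let $R^{\rm P}_\kappa(u)$ be the supremum over the $\kappa$-balanced ones.

**Theorem 3.1.** *As $u\to0$,*

$$R^{\rm P}(u)=(d-1+o(1))\,u\log L,\qquad R^{\rm P}_\kappa(u)\asymp u.$$

The proof is in Appendices A.3 and A.4. In place of a martingale, it balances the flow of probability into and out of the rejection region. The leading term comes from the number of possible count vectors with $n$ events, which grows by a relative amount of about $(d-1)/n$ per event. Summing this over $n\le L$ gives $(d-1)\log L$.

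### 3.1 Example

The constant is approached by a steep ramp. Measure time in expected events, and give each of the first $d-1$ arms the share $u^{1/(at)}$ at time $t$, with $a$ slightly below 1. Seeing $j$ events in these arms causes a miss until about time $j/a$, and is acceptable afterwards. Each $j$ thus offers a separate opportunity to miss, with probability close to $(d-1)u/j$.

## 4 History-Dependent Counting Processes

Let $R^{\rm H}(u)$ and $R^{\rm H}_\kappa(u)$ be the corresponding suprema over all predictable intensities.

**Theorem 4.1.** *Let $\gamma=d-2+\frac2{2d-1}$. As $u\to0$,*

$$R^{\rm H}(u)\asymp uL^{\gamma},\qquad R^{\rm H}_\kappa(u)\asymp u\sqrt L .$$

*Both lower bounds are attained by adaptively allocating exposure among $d$ identical homogeneous Poisson processes.*

The proof is in Appendices A.5 and A.6. The excess error arises early in the experiment, which gives a simple remedy.

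**Theorem 4.2.** *There is a constant $a_d$ such that, for all predictable intensities and all $u\le1/e$,*

$$\mathbb P\Big(\theta(t)\in\mathcal C_t(u)\text{ for all }t\text{ with }|N(t)|\ge a_dL^{d/(d-1)}\Big)\ge1-u .$$

The proof is in Appendix A.5. Alternatively, one can monitor from the start and lower the nominal level. The following is immediate from Theorems 3.1 and 4.1.

**Corollary 4.3.** *Let $\phi=1$, $\log(e+L)$, $\sqrt L$ or $L^\gamma$ for the classes defining $R^{\rm P}_\kappa$, $R^{\rm P}$, $R^{\rm H}_\kappa$ and $R^{\rm H}$ respectively. There is $c>0$, depending only on the class, such that for all $u\le 1/e$ and every process in the class,*

$$\mathbb P\big(\theta(t)\in\mathcal C_t(cu/\phi)\text{ for all }t\text{ with }|\Lambda(t)|>0\big)\ge1-u .$$

*No $\phi$ of smaller order has this property.*

On this event, projecting the confidence set covers every contrast of the $\log\Lambda_i(t)$ at once, so the convex programs of Lindon and Malek apply unchanged. Sets for a moving target should not be intersected over time.

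**Corollary 4.4.** *For any fixed Dirichlet prior with all $\alpha_i\ge1$, the four orders in Theorems 3.1 and 4.1 are unchanged. Theorem 4.2 and Corollary 4.3 also hold, with constants depending on $\alpha$.*

The proof is in Appendix A.7.

### 4.1 Example

The exponent $2/3$ for two arms has the following informal explanation. Consider misses that occur after about $K$ events. Each value of the total count contributes at most about $u$, which gives the bound $uK$. A mixture of the supermartingales (1) gives the competing bound $uL/\sqrt K$. The two meet at $K=L^{2/3}$.

An allocator can attain this value. It runs a pilot in both arms and measures how atypical each has been. It then stops the first arm at a count chosen so that, if the second arm continues as it began, the miss will occur just when the total count agrees with the total cumulative intensity. With more arms, choosing these counts is a problem in Diophantine approximation.

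## 5 Conclusion

The multinomial confidence sequence remains meaningful without proportional intensities. It tracks the shares of cumulative intensity, and its error is inflated by a factor that we have determined for scheduled and for adaptive designs. A burn-in or a one-time change of level removes the inflation.

Apart from the constant $d-1$, our constants are not explicit, so the results do not yet give a numerical correction at $u=0.05$. Priors with unbounded density, including the Jeffreys prior, are not covered.

## A Appendix

### A.1 Review of Related Work

For $d=2$ the sets $\mathcal C_t(u)$ are the beta-binomial sequence of Robbins (1970). Ryu and Wornell (2024) extend Dirichlet mixtures to bounded vectors with a fixed mean. Howard et al. (2021) and Mineiro (2022) construct sequences for a running average of conditional means. Applied to arm labels, their target is an average of label probabilities at the observed event times, which differs from $\theta(t)$.

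Lindon and Kallus (2024) cover $(\Lambda_1(t),\Lambda_2(t))$ at the nominal level, for arbitrary Poisson intensities, using a product of gamma mixtures of (1). Lemma A.1(b) uses one of their mixtures. For a fixed mixing parameter and empirical shares away from the boundary, Stirling's formula shows that their region projects to

$$n\,\mathrm{KL}(s/n\,\|\,\theta)\le L+\log n+O(1).$$

The set $\mathcal C_t(u)$ has $\frac12\log n$ in place of $\log n$, and Corollary 4.3 preserves that coefficient. This is the factor $\sqrt2$ mentioned in Section 1.

Kaufmann and Koolen (2021) multiply per-arm mixtures to bound sums of Kullback-Leibler deviations under adaptive sampling, and Appendix A.5 uses that device. Iterated-logarithm boundaries such as theirs are eventually narrower than any conjugate mixture. These papers design statistics that are dominated by martingales. Our question concerns a given statistic that is not, and it requires lower bounds as well.

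Robbins and Siegmund (1974) showed that the error probabilities of a sequential test for a difference of Gaussian means are essentially unaffected by translation-invariant allocation. Theorem 3.1 shows how nearly this persists for counts under scheduled allocation. Our counting of crossings is in the spirit of Rice's formula. The change of measure in Lemma A.6 follows the Lebesgue mixtures of Lai and Siegmund (1977).

### A.2 Notation and Mixture Martingales

Constants $c,C$ depend only on $d$, and on $\kappa$ in balanced statements. They may change from line to line. We take $L$ large, except in the proof of Theorem 4.2.

A *cell* is a vector $s\in\mathbb N_0^d$, and its *level* is $n=|s|$. Level $n$ has $b_n=\binom{n+d-1}{d-1}\asymp(n+1)^{d-1}$ cells. Put

$$p(k;x)=\frac{e^{-x}x^k}{k!},\qquad m(s;\theta)=\frac{n!}{\prod_is_i!}\theta^s,\qquad y=\frac1O=b_n\,m .$$

With $\theta=\Lambda/|\Lambda|$ and unit vectors $e_i$,

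$$y(s)=\frac{b_n\prod_ip(s_i;\Lambda_i)}{p(n;|\Lambda|)},\qquad y(s+e_i)=y(s)\,\frac{\theta_i(n+d)}{s_i+1}. \tag{2}$$

Hence $y$ is unimodal along every line with direction $e_i$ or $e_i-e_j$. Level $n$ contains at most $(n+1)^{d-2}$ lines with direction $e_i-e_j$. We set $y=0$ outside $\mathbb N_0^d$.

Let $h(k,x)=k\log(k/x)-k+x=\sup_z\{kz-(e^z-1)x\}$. We use the standard bounds

$$(\sqrt k-\sqrt x)^2\le h(k,x)\le-\log p(k;x)=h(k,x)+\tfrac12\log(k+1)+O(1). \tag{3}$$

Together with (2), they give

$$\log O=\sum_ih(s_i,\Lambda_i)-h(n,|\Lambda|)+O(\log(n+2)). \tag{4}$$

For a finite measure $\mu$ on $[0,\infty)$ with mass $\|\mu\|$, let $W^\mu(k,x)=\int r^ke^{-(r-1)x}\mu(dr)$. The processes (1) are nonnegative local martingales (Brémaud, 1981, Ch. VI). Ville's (1939) inequality therefore gives

$$\mathbb P\Big(\exists t:\prod_iW^{\mu_i}(N_i(t),\Lambda_i(t))\ge a\Big)\le a^{-1}\prod_i\|\mu_i\|. \tag{5}$$

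**Lemma A.1.**

*(a) For $K\in\{1,2,4,\dots\}$ and $H\ge1$, there is $\mu$ with $\|\mu\|\le C(H+\sqrt{HK})$ such that $W^\mu(k,x)\ge\min\{1/p(k;x),e^H\}$ whenever $K\le k+1<2K$ and $p(k;x)>0$.*

*(b) The measure $e^{-r}dr$ gives the mixture $G(k,x)=k!\,e^x/(x+1)^{k+1}\ge1/(e(k+1))$. If $n\ge1$ and $\theta_i\ge\kappa>0$ for all $i$ in a possibly empty set $I$, then*

$$O(s,\theta)\le C\,n^{|I|-d+1/2}\prod_{i\in I}G(s_i,\Lambda_i)\prod_{i\notin I}\frac1{p(s_i;\Lambda_i)}. \tag{6}$$

*Proof.* (a) For $K=1$ take a unit atom at $0$. Otherwise $k\ge K/2\ge1$. The function $F(z)=kz-(e^z-1)x$ is concave, vanishes at $0$, and has maximum $h=h(k,x)$ at $\hat z=\log(k/x)$. Choose $z_*$ between $0$ and $\hat z$ with $F(z_*)=\min(h,H)$.

Between $0$ and $\hat z$ we have

$$F(z)\ge k(z-1+e^{-z})\ge\tfrac k3\min(z^2,|z|).$$

Thus $|z_*|\le3H/k+\sqrt{3H/k}$. Also $F\ge h-1$ within distance $k^{-1/2}$ of $\hat z$. So $F\ge\min(h,H)-1$ on the interval of length $k^{-1/2}$ that starts at $z_*$ and points towards $\hat z$.

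Let $\mu$ be the image under $z\mapsto e^z$ of the measure $CK\,dz$ on $|z|\le C(H/K+\sqrt{H/K})$. Since $1/p(k;x)=O(\sqrt k\,e^h)$, the claim holds for large $C$.

(b) The lower bound on $G$ restates $p(k+1;x+1)\le1$. Next, $1/p(k;x)=G(k,x)(x+1)(1+1/x)^k$. With $t=|\Lambda|$ and $t'=t+1/\kappa$,

$$p(n;t)\prod_{i\in I}(\Lambda_i+1)(1+1/\Lambda_i)^{s_i}\le e^{1/\kappa}(t')^{|I|}p(n;t')\le Cn^{|I|}p(n+|I|;t')\le Cn^{|I|-1/2}.$$

Now apply (2). ∎

### A.3 Proof of Theorem 3.1 (Upper Bounds)

Change time so that $|\Lambda(t)|=t$, extending the process with constant shares if its total intensity is finite. Then $\sum_i\lambda_i(t)=1$ almost everywhere. Put

$$P_t(s)=\mathbb P(N(t)=s),\qquad Q_t(s)=p(n;t)/b_n,\qquad y_t(s)=y(s,\theta(t)).$$

Both $P_t$ and $Q_t$ are probability distributions, and $P_t=y_tQ_t$. Let $f_t(s)$ be $y_t(s)/u$ clipped to $[1/2,2]$, and let $i_*$ be an arm with the largest share at time $t$. Suppressing $t$, define

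$$A_i=\sum_sQ(s)\big(f(s+e_i)-f(s)\big)^+,\qquad A_*=\sum_sQ(s)\big(f(s)-f(s+e_{i_*})\big)^+,$$

$$B_i=\sum_{s:\,s_i=0}Q(s)\,\frac nt\,1\{u\le y(s)\le2u\},\qquad \mathcal E(t)=A_*+\max_i(A_i+B_i).$$

**Lemma A.2.** *For $0<\eta\le1$ and $0<t_0<T$,*

$$\mathbb P(\text{miss in }[t_0,T])\le(1+\eta)u\Big(2+(d-1)\log\frac{1+T}{1+t_0}\Big)+\frac{Cu}\eta\int_{t_0}^T\mathcal E(t)\,dt .$$

*Proof.* Let $v=(1+\eta)u$. Let $\psi$ equal $1$ on $[0,u]$, equal $0$ on $[v,\infty)$, and be linear in between. The process $X_t=\psi(y_t(N(t)))$ equals $1$ at a miss.

On $[t_0,T]$, let $V$ be the upward variation of $X$ between events. Let $J^+$ and $J^-$ be the total sizes of its upward and downward jumps. Since $\mathbb EX_{t_0}\le v$,

$$\mathbb P(\text{miss in }[t_0,T])\le v+\mathbb EV+\mathbb EJ^-+\mathbb E(J^+-J^-).$$

*The term $V$.* Direct differentiation gives

$$-\dot y(s)=\frac nt\,y(s)-\frac{n+d-1}t\sum_i\lambda_iy(s-e_i)\le\frac nt\sum_i\lambda_i\big(y(s)-y(s-e_i)\big).$$

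Only cells with $u\le y(s)\le v$ contribute, and for them $P(s)\le2uQ(s)$. If $s_i\ge1$, such a cell satisfies

$$(y(s)-y(s-e_i))^+\le2u\,(f(s)-f(s-e_i))^+,\qquad Q(s)\,n/t\le Q(s-e_i).$$

If $s_i=0$, we use $y(s)\le2u$. As $|\psi'|\le1/(\eta u)$, we obtain $\mathbb EV\le(4u/\eta)\int\max_i(A_i+B_i)$.

*The term $J^-$.* A downward jump starts from a cell with $P(s)\le2uQ(s)$. Moreover $\psi$ is a nonincreasing, $\eta^{-1}$-Lipschitz function of $f$. Hence $\mathbb EJ^-\le(2u/\eta)\int\max_iA_i$.

*The net flow.* The forward equation gives $\mathbb E(J^+-J^-)=\int\sum_s\dot P\,\psi(y)\,dt$. Put $\Psi(y)=\int_0^y\psi$ and $\chi(y)=\Psi(y)-y\psi(y)$. Then $0\le\chi\le\Psi\le v$, and $\chi$ is a nondecreasing, $(2u/\eta)$-Lipschitz function of $f$. From $P=yQ$,

$$\frac d{dt}\big[Q\,\Psi(y)\big]=\dot P\,\psi(y)+\dot Q\,\chi(y).$$

We may sum over $s$ and integrate, because $\sum_s(|\dot P|+|\dot Q|)\le4$. This yields

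$$\mathbb E(J^+-J^-)\le v+\int_{t_0}^T\sum_np(n;t)\,(\bar\chi_n-\bar\chi_{n+1})\,dt,$$

where $\bar\chi_n$ is the average of $\chi(y)$ over level $n$. In $\bar\chi_{n+1}$ keep only the cells of the form $s+e_{i_*}$. Then

$$\bar\chi_n-\bar\chi_{n+1}\le\frac1{b_n}\sum_{|s|=n}\big[\chi(y(s))-\chi(y(s+e_{i_*}))\big]+v\Big(1-\frac{b_n}{b_{n+1}}\Big).$$

After averaging over $n$, the first term is at most $(2u/\eta)A_*$. For the second, $1-b_n/b_{n+1}=(d-1)/(n+d)$ and

$$\sum_n\frac{p(n;t)}{n+2}=\frac{t-1+e^{-t}}{t^2}\le\frac1{1+t}.$$

Integrating completes the proof. ∎

**Lemma A.3.** *For all $t$, $\mathcal E(t)\le C/(1+t)$. For $\log L\le t\le L/\log^3L$,*

$$\mathcal E(t)\le\frac Ct\Big(\frac1{\log L}+\frac1{\sqrt t}\Big).$$

*Proof.* By (2), $y(s)$ is a convex combination of the values $y(s+e_j)$. Thus

$$|f(s+e_i)-f(s)|\le\sum_j|f(s+e_i)-f(s+e_j)|.$$

Summed over level $n$, the $j$th term is the total variation of $f$ along the lines with direction $e_i-e_j$ in level $n+1$. By unimodality, each line contributes at most $3$. Hence $A_i$ and $A_*$ are at most $C\sum_np(n;t)/(n+1)\le C/(1+t)$. A fraction $(d-1)/(n+d-1)$ of level $n$ has $s_i=0$, so $B_i\le(d-1)(1-e^{-t})/t$. This proves the first bound.

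For the second bound, levels outside $[t/2,2t]$ contribute at most $Ce^{-ct}$, and we discard them. Call arm $j$ *rare* if $\theta_j\le\exp(-\frac14\log^3L)$. Since $y(s)\ge\theta^s$, any cell with $y(s)\le2u$ and $n\le3t$ has $s_j\ge1$ for some rare $j$.

If $B_i$ has a nonzero term, fix a rare $j\ne i$. A step $e_j$ multiplies $y$ by at most $3t\theta_j<1/2$. So each of the $O(t^{d-2})$ lines with direction $e_j$ in the face $s_i=0$ has at most one nonzero term. Each term is $O(t^{1/2-d})$, which gives $B_i\le Ct^{-3/2}$.

If $\theta_i<1/(3t)$, the remaining terms of $A_i$ vanish by (2). It therefore suffices to bound $\sum_sQ(s)|f(s+e_i)-f(s)|$ when $\theta_i\ge1/(3t)$, which includes $i=i_*$. A step $\pm e_i$ now changes $y$ by a factor of at most $3t$. A nonzero term thus requires $u/(6t)\le y(s)\le6tu$. It also requires a rare arm $j$, necessarily different from $i$, and we fix one.

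Split the levels into blocks of $M=\lceil\log L\rceil$ consecutive values. Group the cells by block and by their coordinates other than $i$ and $j$. If $s,s'$ are in one group and $s'_j-s_j=a\ge1$, then $|s_i'-s_i|\le a+M$. Moving from $s$ to $s'$, with any downward steps taken first, gives

$$y(s')\le y(s)\,(3t\theta_j)^a(3t)^{a+M}\le y(s)/(40t^2).$$

Hence all nonzero terms of a group have the same $s_j$. They lie on one line with direction $e_i$, along which $f$ has variation at most $3$.

There are $O(t^{d-2})$ groups per block, and $b_n\asymp t^{d-1}$. Finally, unimodality of the Poisson distribution gives $\sum_{\rm blocks}\max_np(n;t)\le C(1/M+t^{-1/2})$. ∎

The next lemma handles late times.

**Lemma A.4.** *There is $C_0$ such that, for $K\ge C_0L$ and $H=L+3\log K$,*

$$\mathbb P(\text{miss in }[K,2K])\le Cu\,H\zeta/\sqrt{KL}.$$

*Here $\zeta=\log K$ in general, and $\zeta=1$ for $\kappa$-balanced processes.*

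*Proof.* **Step 1: a fixed time.** Let $w\le1/e$, and consider a cell with $0<y(s)\le w$. For arms with $\theta_i>0$ put $r_i=s_i/(n\theta_i)$. A mixture is at most its largest component, so

$$\log\frac1w\le n\sum_i\theta_ir_i\log r_i\le n\sum_i\theta_i(r_i-1)^2\le n(\max r-\min r)^2 .$$

Let $i$ minimize and $j$ maximize $r$, and put $a=\sqrt{\log(1/w)/n}$. Since $r_i\le1$,

$$\frac{y(s-e_i+e_j)}{y(s)}\le\frac{r_i}{r_j}\le\frac1{1+a}.$$

Therefore $y(s)\le(1+1/a)\,[y(s)-y(s-e_i+e_j)]$. Along a line, the decreases of $\min(y,w)$ total at most $w$. Summing over lines and over pairs $(i,j)$ gives

$$\sum_{|s|=n}y(s)1\{y(s)\le w\}\le C(1+1/a)\,w\,(n+1)^{d-2}.$$

Divide by $b_n$ and average over $n$. For any constant $C'$ and all $t\ge L$, we obtain

$$\mathbb P\big(y_t(N(t))\le C'u\big)\le Cu/\sqrt{tL}. \tag{7}$$

**Step 2: typical states.** Choose $C_0$ so that $3\sqrt{HK}\le K/4$. Call the state at time $t$ *typical* if $|n-t|\le3\sqrt{HK}$ and $p(s_i;\Lambda_i)\ge e^{-H}$ for all $i$.

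By Bernstein's maximal inequality, the first condition fails before time $2K$ with probability at most $2e^{-H}$. For the second, apply Lemma A.1(a) and (5) to each arm and each dyadic range of counts up to $3K$. Altogether, an atypical state occurs before time $2K$ with probability at most $Ce^{-H}K\log K\le Cu/K$.

**Step 3: a grid.** Put

$$\omega(x)=1+\log^+(1/x),\qquad \Phi(x)=\int_{e^{-H}}^{\max(x,e^{-H})}\frac{dz}{z\,\omega(z)} .$$

The function $\sum_i\Phi(\Lambda_i(t))$ increases by at most $C\zeta$ on $[K,2K]$. Choose a grid of at most $CH\zeta$ points, including both endpoints, between which it increases by at most $1/H$.

Let $\tau$ be the first miss in $[K,2K]$, and let $t'$ be the first grid point at or after $\tau$. Suppose the state at $\tau$ is typical. We claim that $y_{t'}(N(t'))\le Cu$ with conditional probability at least $c$.

For one arm, write $k=N_i(\tau)$, $x=\Lambda_i(\tau)$ and $\xi=\Lambda_i(t')-x$. The increment $\Delta=N_i(t')-k$ is conditionally Poisson$(\xi)$, independently across arms. If $x\ge e^{-H}$, the grid ensures $\log(1+\xi/x)\le\omega(x)/H\le2$. If $x<e^{-H}$, then $k=0$ and $\xi\le e^{2-H}$. In both cases $\xi\le C(1+x)/H$.

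- If $x\le4H$, require $\Delta=0$, which has probability at least $c$. Typicality and (3) give $k\le9H$ and $k\log^+(1/x)\le H$. Thus $p(k;x+\xi)\le e^{10}p(k;x)$.
- If $x>4H$, require $|\Delta-\xi|\le2\sqrt\xi$, which has probability at least $3/4$. By (3), $z=\log(k/x)$ satisfies $|z|\le C\sqrt{H/x}$. Hence
$$h(k+\Delta,x+\xi)\ge h(k,x)+z(\Delta-\xi)-(e^z-1-z)\xi\ge h(k,x)-C,$$
and so $p(k+\Delta;x+\xi)\le Cp(k;x)$.

Under these requirements the excess $g=n-t$ changes by $O(\sqrt{K/H})$, and $n$ stays of order $K$. The function $h(t+g,t)$ is nonincreasing in $t$, and its derivative in $g$ is $\log(1+g/t)=O(\sqrt{H/K})$. So $p(n;t)$ decreases by at most a constant factor. The claim now follows from (2).

Summing (7) over the grid, and adding the probability from Step 2, proves the lemma. ∎

*Proof of the upper bounds.* Let $T=L\log^2L$. Lemma A.3 gives $\int_0^T\mathcal E\le C\log\log L$. Apply Lemma A.2 with $t_0\downarrow0$ and $\eta=(\log\log L/\log L)^{1/2}$. A miss before $T$ then has probability at most $(d-1+o(1))u\log L$. By Lemma A.4 with $K=2^jT$, a later miss has probability at most $Cu\sum_{j\ge0}(1+j)^22^{-j/2}=O(u)$.

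For a balanced process, a miss requires $\kappa^n\le u$. For small $c$, a Poisson tail bound shows that this happens before time $cL$ with probability at most $u$. Lemmas A.2 and A.3, with $\eta=1$, give $O(u)$ on $[cL,C_0L]$. Lemma A.4, with $\zeta=1$ and $K=2^jC_0L$, gives $O(u)$ afterwards. ∎

### A.4 Proof of Theorem 3.1 (Lower Bounds)

With constant equal shares, $O$ is the likelihood ratio of the Dirichlet mixture to the true law of the labels. Under the mixture it tends to infinity almost surely, and each event multiplies it by at most $d$. Changing measure at its first passage above $1/u$ gives $R^{\rm P}_\kappa(u)\ge u/d$.

For the unrestricted bound, fix $a\in(0,1)$, on which constants may now depend. Let $T=L/\log^2L$. On $(0,T]$ set $\Lambda(t)=t\theta(t)$, with $\theta_i(t)=e^{-L/(at)}$ for $i<d$. For large $L$ every $\Lambda_i$ is increasing. After time $T$ the intensities are zero.

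Fix $k\in\mathbb N_0^{d-1}$ with $j=|k|\in[\log L,aT/2]$. For integers $n\in[ja^{-1/2},ja^{-2}]$, let $s^{(n)}=(k,n-j)$ and $F_n(t)=\log y_t(s^{(n)})$. Uniformly on $(0,T]$,

$$F_n(t)=-\frac{jL}{at}+O(j),\qquad F_n'(t)\ge\frac{jL}{2at^2},\qquad0<F_{n+1}(t)-F_n(t)\le C.$$

So $F_n=-L$ at a unique time $t_n=(1+o(1))j/a<T$. Moreover $0<t_n-t_{n+1}\le\epsilon$, where $\epsilon=CT/L=o(1)$.

The event $\{N(t_n)=s^{(n)}\}$ implies a miss and has probability $u\,p(n;t_n)/b_n$. For fixed $k$ these events are disjoint, since $t_n$ decreases in $n$ while counts increase in time.

We claim that $\sum_np(n;t_n)\ge1-o(1)$. Let $\Pi$ be a unit-rate Poisson process. With probability $1-o(1)$, the difference $\Pi(t_n)-n$ is positive at the smallest $n$ and negative at the largest. In that case, either it vanishes at some $n$, or for some $n$ the $(n+1)$st arrival lies in $(t_{n+1},t_n]$. For a given $n$, the first event has probability $p(n;t_n)$ and the second has probability at most $\epsilon e^\epsilon p(n;t_n)$. This proves the claim.

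Now require also that the arms $i<d$ have no events after $t_n$. This has conditional probability $1-o(1)$, and it makes the events disjoint for different $k$ as well. All estimates are uniform in $k$. Therefore

$$R^{\rm P}(u)\ge(1-o(1))\,u\sum_{\log L\le j\le aT/2}\frac{\binom{j+d-2}{d-2}}{b_{\lfloor j/a^2\rfloor}}=\big((d-1)a^{2d-2}-o(1)\big)\,u\log L .$$

Letting $a\uparrow1$ finishes the proof. ∎

### A.5 Proof of Theorems 4.1 and 4.2 (Upper Bounds)

We use Meyer's time change theorem (see Brown and Nair, 1988). It states that if counting processes have no common jumps, and their compensators $\Lambda_i$ are continuous and tend to infinity, then $N_i=\Pi_i\circ\Lambda_i$ for independent unit-rate Poisson processes $\Pi_i$. We may assume that the compensators diverge. Indeed, it suffices to prove our bounds on a finite horizon, after which the arms can be continued as independent unit-rate processes.

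**Lemma A.5.** *For a fixed cell $s$ with $n\ge1$, and for $\ell\ge4dn$,*

$$\mathbb P\big(\exists t:N(t)=s,\ m(s;\theta(t))\le e^{-\ell}\big)\le C\ell^{d-2}e^{-\ell}.$$

*Proof.* Let $T_{i,k}$ be the $k$th arrival of $\Pi_i$, with $T_{i,0}=0$. When $N(t)=s$, we have $\Lambda_i(t)\in[T_{i,s_i},T_{i,s_i+1}]$.

The function $m(s;\Lambda/|\Lambda|)$ is unimodal in each $\Lambda_i$, and nonincreasing in $\Lambda_i$ if $s_i=0$. Its minimum over this box is therefore attained at a vertex $(T_{i,a_i})_i$, with $a_i\in\{s_i,s_i+1\}$ and $a_i\ge1$. At each of these at most $2^d$ vertices, $\theta$ is Dirichlet$(a)$. It suffices to bound $\mathbb P(m(s;\theta)\le e^{-\ell})$ for such a $\theta$, on the region where a given coordinate $\theta_k$ is the largest.

Use the coordinates $z_i=\log(\theta_k/\theta_i)\ge0$ for $i\ne k$. Their density is

$$\frac{\Gamma(|a|)}{\prod_i\Gamma(a_i)}\theta^a\le\frac Cn\,m(s;\theta)\prod_i(s_i+n\theta_i)\le Ce^{-F(z)}\prod_{i\ne k}(s_i+ne^{-z_i}),$$

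where $F=-\log m(s;\theta)$. We have $|F-\sum_{i\ne k}s_iz_i|\le n\log d$ and $\partial_jF=s_j-n\theta_j$.

On the shell $\{\ell\le F<\ell+1\}$, it follows that $\ell/2\le\sum s_iz_i\le2\ell$. So some $j\ne k$ has $s_jz_j\ge2n$. On the half-line $s_jz_j\ge2n$,

$$n\theta_j\le ne^{-z_j}\le n/z_j\le s_j/2 ,$$

and hence $\partial_jF\ge s_j/2$. The $z_j$-section of the shell within this half-line thus has length at most $2/s_j$, and $s_j+ne^{-z_j}$ integrates over it to at most $3$. Each of the other $d-2$ variables contributes

$$\int_0^\infty(s_i+ne^{-z})1\{s_iz\le2\ell\}\,dz\le2\ell+n.$$

The shell therefore has probability at most $C\ell^{d-2}e^{-\ell}$. Summing over the shells at $\ell,\ell+1,\dots$ proves the lemma. ∎

**Bounds for one box.** Partition the nonzero cells into boxes $\{K_i\le s_i+1<2K_i\text{ for all }i\}$, where each $K_i\in\{1,2,4,\dots\}$. For one box put

$$K=\max_iK_i\ge2,\qquad\varrho=\prod_i(K_i/K),\qquad H=L+d\log K .$$

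Then $K/2\le n\le2dK$. Let $\pi$ be the probability of a miss while $N(t)$ is in the box. Let $W_i$ be the mixture of Lemma A.1(a) for $(K_i,H)$. Each factor $1/p$ is at least $1$. So on the box, any product of the $W_i$ is at least the smaller of $e^H=K^d/u$ and the corresponding product of the $1/p(s_i;\Lambda_i)$.

By (6) with $I=\emptyset$, a miss implies $\prod_iW_i\ge cK^{d-1/2}/u$. Hence (5) gives

$$\pi\le Cu\,K^{1/2-d}\prod_i\big(H+\sqrt{HK_i}\big). \tag{8}$$

Summing over all boxes with a given $K$,

$$\sum\pi\le Cu\,K^{1/2-d}\big(H\log K+\sqrt{HK}\big)^d. \tag{9}$$

These two bounds hold for every $L\ge1$.

Now let $K\le L/(8d^2)$, so that $H\le CL$. At a miss, some arm $k$ has share at least $1/d$. By Lemma A.1(b) with $I=\{k\}$,

$$G(s_k,\Lambda_k)\prod_{i\ne k}W_i\ge cK^{d-3/2}/u .$$

By (5) and a union bound over $k$, we get $\pi\le CuK^{3/2-d}L^{d-1}$.

Alternatively, apply Lemma A.5 with $\ell=L+\log b_n$ to each of the $\prod_iK_i$ cells of the box. This gives $\pi\le CuL^{d-2}K\varrho$. With $x=K/L^{2/(2d-1)}$, the two bounds read

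$$\pi\le CuL^\gamma\min\{x\varrho,\ x^{3/2-d}\}. \tag{10}$$

**The bound on $R^{\rm H}$.** For $x\le1$, bound the minimum in (10) by $x\varrho$. For $x>1$, bound it by

$$(x\varrho)^{1/4}(x^{-1/2})^{3/4}=x^{-1/8}\varrho^{1/4}.$$

Both are summable over dyadic boxes, so the boxes with $K\le L/(8d^2)$ contribute $O(uL^\gamma)$. By (9), the others contribute $O(u\sqrt L\log^dL)$. This is of smaller order, because $\gamma\ge2/3$. ∎

**The bound on $R^{\rm H}_\kappa$.** Fix an arm $i$. In (1) take $r_i=1/2$, and $r_j=1+\kappa/2$ for $j\ne i$. Balance gives $\sum_j(r_j-1)\Lambda_j\le0$, and so

$$M_t(r)\ge2^{-s_i}(1+\kappa/2)^{n-s_i}.$$

For small $c$, this is at least $e^{cn}$ whenever $s_i\le cn$. By Ville's inequality, outside an event of probability $du$, every state with $n\ge L/c$ has all $s_i>cn$.

Such states occupy $O(1)$ boxes for each $K$. By (8) they contribute at most

$$Cu\sum_{\text{dyadic }K\ge L/(2dc)}H^{d/2}K^{-(d-1)/2}=O(u\sqrt L).$$

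For $n\le L/c$, apply (6) with $I=\{1,\dots,d\}$. A miss then implies $\prod_iG(s_i,\Lambda_i)\ge1/(Cu\sqrt L)$. By (5), this has probability $O(u\sqrt L)$. ∎

**Proof of Theorem 4.2.** If $n\ge a_dL^{d/(d-1)}$, then $K=xL^{d/(d-1)}$ with $x\ge a_d/(2d)$, and we may assume $x\ge1$. Then $H\le CL(1+\log x)$. Also $H\log^2K\le CK$, because $L\le K^{1-1/d}$. So the right side of (9) is at most

$$CuH^{d/2}K^{-(d-1)/2}\le Cu(1+\log x)^{d/2}x^{-(d-1)/2}.$$

The sum over dyadic $K$ is at most $u$ once $a_d$ is large enough. ∎

### A.6 Proof of Theorem 4.1 (Lower Bounds)

A *design* is a choice of intensities in $[0,1]$ that are predictable functions of the observed path. Equivalently, it allocates exposure $\Lambda_i$ to independent unit-rate Poisson processes.

For $z\in\mathbb R^d$, let $\mathbb P_z$ be the law of the same design when process $i$ has rate $r_i=e^{z_i}$. We keep writing $\Lambda_i$ for the exposure. The likelihood ratio of $\mathbb P_z$ to $\mathbb P=\mathbb P_0$ is $M_t(r)$.

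Given a constant $B$ and a large $K$, call a state $(s,\Lambda)$ *regular* if

$$1/u\le O\le B/u,\qquad K/B\le s_i\le BK\ \text{ for all }i,\qquad\big|n-|\Lambda|\big|\le B\sqrt K .$$

Let $\mathcal A$ be the event that a regular state is visited. This event implies a miss.

**Lemma A.6.** *$\mathbb P(\mathcal A)\ge c_B\,u\sqrt K\int_{\mathbb R^d}\mathbb P_z(\mathcal A)\,dz$.*

*Proof.* Let $\tau$ be the time of the first visit. Then $\mathbb P_z(\mathcal A)=\mathbb E[1_{\mathcal A}M_\tau(e^z)]$. At a regular state $p(n;|\Lambda|)\ge c_B/\sqrt K$, so by (2),

$$\int M_\tau(e^z)\,dz=\prod_i\frac1{s_i\,p(s_i;\Lambda_i)}=\frac{b_n\,O}{p(n;|\Lambda|)\prod_is_i}\le\frac{C_B}{u\sqrt K}.$$

Tonelli's theorem gives the result. ∎

We also use the fact that, while all shares are positive, $O$ is continuous between events, and an event in arm $i$ multiplies it by at most $1/\theta_i$.

**The balanced design.** Take $K=L$, $\theta^0=(1/d,\dots,1/d)$ and $r^0=(3/2,1/2,1,\dots,1)$. For $r$ near $r^0$ put

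$$\vartheta(r)=\theta^0+\frac{1-\theta^0\cdot r}{r_1-r_2}(e_1-e_2),\qquad I(r)=\sum_i\vartheta_i(r)\,h(r_i,1).$$

Then $\vartheta(r)\cdot r=1$, $\vartheta(r^0)=\theta^0$ and $I_0=I(r^0)>0$. Choose a small closed ball $U$ about $r^0$ on which $I\in[I_0/2,2I_0]$ and all entries of $2\vartheta-\theta^0$ are at least $\kappa$. Let $t_0=L/(8I_0)$. The design is as follows.

1. Use the intensities $\theta^0$ until time $t_0$.
2. Put $\hat r_i=N_i(t_0)/\Lambda_i(t_0)$, and replace $\hat r$ by $r^0$ if $\hat r\notin U$.
3. Use $2\vartheta(\hat r)-\theta^0$ until time $2t_0$, and $\vartheta(\hat r)$ afterwards.

This design is $\kappa$-balanced, and $\Lambda(t)=t\,\vartheta(\hat r)$ for $t\ge2t_0$.

Let $r=e^z$ lie in the concentric ball of half the radius. By Doob's inequality, with $\mathbb P_z$-probability at least $1/2$, we have $|N_i-r_i\Lambda_i|\le C\sqrt L$ for all $i$ up to time $32t_0$. On this event $\hat r=r+O(L^{-1/2})$. For $2t_0\le t\le32t_0$, it follows using (4) that

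$$N_i(t)=t\,r_i\vartheta_i(r)+O(\sqrt L),\qquad |N(t)|=t+O(\sqrt L),\qquad\log O=tI(r)+O(\sqrt L).$$

So $\log O$ is below $L$ at time $2t_0$ and above $L$ at time $32t_0$. The first crossing in between is regular for a suitable constant $B$. Lemma A.6 now gives $R^{\rm H}_\kappa(u)\ge cu\sqrt L$. ∎

**The unrestricted design.** Let $D=d-1$, $K=\lceil L^{2/(2d-1)}\rceil$ and $\mathcal K=\{K,\dots,5DK\}^D$. Note that $L\le K^{D+1/2}$ and $L/K\ge c\sqrt K$.

**Lemma A.7.** *There is a set $\mathcal W\subset[cL/K,L/K]^D$ of volume at least $c(L/K)^D$ such that, for each $w\in\mathcal W$, some $k\in\mathcal K$ satisfies $|k\cdot w-L|\le\sqrt K$.*

*Proof.* Draw $\beta_0$ uniformly from $[4DK,(4D+1)K]$ and $\beta_1,\dots,\beta_{D-1}$ uniformly from $[1,2]$, independently. For $(k_1,\dots,k_{D-1})\in\{K+1,\dots,2K\}^{D-1}$, consider the fractional part of $\beta_0-\sum_{i<D}k_i\beta_i$.

These $K^{D-1}$ fractional parts are uniform and pairwise independent. Indeed, each is uniform given $\beta_1,\dots,\beta_{D-1}$, while the difference of any two depends only on those variables and is uniform modulo 1. By Bonferroni's inequality, with probability at least $1/2$ one of them is less than $K^{1-D}$. For $D=1$ this holds trivially.

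On that event, let $k_D$ be the corresponding integer part, so that $k\in\mathcal K$. Put $w_D=L/\beta_0$, and $w_i=\beta_iw_D$ for $i<D$. Then

$$0\le L-k\cdot w\le w_DK^{1-D}\le\sqrt K .$$

The map $\beta\mapsto w$ is injective, with Jacobian $w_D^{D-1}L/\beta_0^2\asymp(L/K)^D/K$. The successful $\beta$ have volume at least $K/2$. Their image is the required set. ∎

Let $g(r)=r\log r/(1-r)$. The design runs one arm at a time.

1. Run each arm $i<d$ until its $K$th event, and put $\hat r_i=K/\Lambda_i$. Run arm $d$ until $\Lambda_d=K$, and let $\hat r_d$ be $N_d/K$ clipped to $[1/3,2/3]$.
2. Put $\hat w_i=\log\hat r_i+g(\hat r_d)$ for $i<d$. Choose $k\in\mathcal K$ to minimize $|k\cdot\hat w-L|$, breaking ties by a fixed rule. Run each arm $i<d$ until its $k_i$th event.
3. Run arm $d$ forever.

Consider those $z$ for which $r_d\in[1/3,2/3]$ and $w=(z_i+g(r_d))_{i<d}\in\mathcal W$. They form a set of volume at least $c(L/K)^D$.

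Fix such a $z$, and let $T_{i,j}$ be the exposure of arm $i$ at its $j$th event. By Doob's inequality, with $\mathbb P_z$-probability at least $1/2$,

$$|r_iT_{i,j}-j|\le C\sqrt K\quad(i<d,\ j\le5DK),\qquad|N_d-r_d\Lambda_d|\le C\sqrt K\quad(\Lambda_d\le16D^2K).$$

We work on this event. Then $\hat w=w+O(K^{-1/2})$, so by Lemma A.7 the chosen $k$ satisfies $k\cdot w=L+O(\sqrt K)$. Throughout stage 3, the arms $i<d$ satisfy

$$\Lambda_i\le CKe^{-cL/K}=o(1),\qquad h(k_i,\Lambda_i)=k_i(z_i-1)+O(\sqrt K).$$

Put $x_*=|k|/(1-r_d)$, which lies in $[3K/2,15D^2K]$. Consider the moment of stage 3 at which $\Lambda_d=x_*+a\sqrt K$, where $|a|\le\sqrt K/4$. At that moment

$$n-|\Lambda|=O\big((1+|a|)\sqrt K\big),\qquad h(N_d,\Lambda_d)=\Lambda_d\,h(r_d,1)+O(\sqrt K).$$

Since $x_*h(r_d,1)=|k|(g(r_d)+1)$, equation (4) gives

$$\log O=L+a\,h(r_d,1)\sqrt K+O(\sqrt K+a^2),$$

with constants independent of $a$.

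Now $h(r_d,1)\ge h(2/3,1)>0$. So for a large constant $a_0$, and all large $K$, we have $\log O<L$ at $a=-a_0$ and $\log O>L$ at $a=a_0$. In between, only arm $d$ has events, and $\theta_d\ge1/2$. The first crossing in this window is therefore regular for a suitable constant $B$. By Lemma A.6,

$$R^{\rm H}(u)\ge cu\sqrt K\,(L/K)^{d-1}\asymp uL^{d-2}K\asymp uL^\gamma .$$

This completes the proof of Theorem 4.1. ∎

### A.7 Proof of Corollary 4.4 (Other Priors)

Write $O_\alpha$ for the Bayes factor with prior $\alpha$, and $O$ for the one with the uniform prior. If all $\alpha_i\ge1$, the prior density is bounded, so $O_\alpha\le C_\alpha O$. This transfers the four upper bounds. It also gives (6) for $O_\alpha$, hence (9), and hence Theorem 4.2.

Conversely, suppose all $s_i\ge cn$. Stirling's formula then gives

$$O_\alpha/O\asymp\prod_i(s_i/n)^{\alpha_i-1}\asymp1 .$$

Regular states have this property. So do the cells of Appendix A.4, if we keep only those $k$ with all $k_i\ge|k|/(2d)$, which loses only a constant factor. Running these three constructions at level $c_\alpha u$ therefore produces misses of $O_\alpha$ at level $u$. The argument for $R^{\rm P}_\kappa(u)\ge u/d$ applies to $O_\alpha$ unchanged. Corollary 4.3 then follows as before. ∎
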